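# Optimal and universal prox-functions in Euclidean Jordan algebras

Claude

*Autonomous unpublished manuscript*

**Abstract**

The efficiency of Nesterov's smoothing technique is governed by the prox constant of a convex set, that is, the least oscillation of a 1-strongly convex function on it. We consider a Euclidean Jordan algebra of rank $r\ge2$, with an arbitrary norm that depends only on the eigenvalues. We determine, up to an absolute factor, the prox constant needed to smooth any convex weighted sum of ordered eigenvalues: it is the value of a deterministic control problem with $\lfloor\log_2r\rfloor+1$ state variables. For each such norm, we then construct a single prox-function which, up to an affine term, is optimal within a factor $\mathcal O(\ln\ln r)$ on all compact convex spectral sets simultaneously. For a Lorentz norm, this factor is unavoidable.

## 1 Introduction

The smoothing technique of Nesterov [Nes05] minimizes a structured non-smooth function in $\mathcal O(1/\epsilon)$ iterations. The constant in this estimate depends on a strongly convex function that the user has to supply. For the largest eigenvalue, with the trace norm on the dual variable, the entropy is such a function, and its oscillation is $\ln r$. Nesterov used it for symmetric matrices [Nes07], and Baes extended the analysis to Euclidean Jordan algebras [Bae06].

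Other geometries have mostly been treated one at a time. Schatten norms are covered by [BCL94, KST12], and unitary ideals satisfying convexity and concavity assumptions by [TJ84]. The general device of raising the eigenvalues to the power $1+1/\ln r$ costs a factor $\ln r$, whether or not that factor is needed. For centrally symmetric bodies, the best oscillation is characterized by a supremum over all martingales [Pis75, SST11, GSJ24]. Gatmiry, Schneider and Jegelka [GSJ24] compute a near-optimal function for a given body in time exponential in the dimension. They describe the understanding of the optimal choice as a major open problem.

Two questions remain for eigenvalue optimization. What replaces $\ln r$ when the objective and the norm change? And must a new prox-function be designed for every set?

We answer the first question, up to an absolute factor, for every convex weighted sum of ordered eigenvalues and every spectral norm. For the second, we show that one function per spectral norm serves all compact convex spectral sets, at a price of order $\ln\ln r$. This order is exact in the worst case over norms. To our knowledge, both results are new even for the algebra $\mathbb R^r$. We do not optimize the absolute constants, and we do not bound the cost of evaluating the optimal functions in general. Section 8 gives more explicit versions.

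Several of our tools are borrowed. Defining a function as the largest reward that can still be collected is the method of Pisier [Pis75]. The envelope $\nu$ of Section 4 comes from the theory of 2-concave lattices [LT79]; see [LD19] for its role in gradient methods. Symmetric norms are described through Ky Fan norms in [ANN17, KMS22]. The weights in Section 7 come from Lozanovskii's factorization [Loz69].

Sections 2 and 3 recall the background on smoothing and on Jordan algebras. Section 4 states the main results. Sections 5 and 6 prove the two halves of the formula, and Section 7 deals with universality. Section 8 gives closed forms and an application to sums of norms.

## 2 Smoothing techniques and the choice of a prox-function

A function $d$ is *$\sigma$-strongly convex* on a convex set $K$ if, for all $x,y\in K$ and $t\in[0,1]$,
$$d(tx+(1-t)y)\le td(x)+(1-t)d(y)-\tfrac\sigma2t(1-t)\|x-y\|^2.$$
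We write $\operatorname{osc}_Kd:=\sup_Kd-\inf_Kd$. The *prox constant* of a compact convex set $K$ is
$$\Theta(K):=\inf\{\operatorname{osc}_Kd\ :\ d:K\to\mathbb R\text{ is 1-strongly convex}\}.$$

Consider the problem $\min_{v\in K_1}\max_{x\in K}\langle Av-b,x\rangle$. Given continuous 1-strongly convex functions on $K_1$ and $K$, with oscillations $D_1$ and $D_2$, the scheme of [Nes05, Theorem 3] reaches the accuracy $\epsilon$ within
$$4\|A\|\sqrt{D_1D_2}\,/\epsilon\tag{1}$$
iterations.

No other way of smoothing has a better trade-off, up to a factor 2. Indeed, suppose that a convex function $\varphi$ is uniformly within $\epsilon$ of the support function of $K$, and has an $M$-Lipschitz gradient for the dual norm. Its conjugate is $1/M$-strongly convex and is bounded by $\epsilon$ in absolute value on $K$. Hence $2M\epsilon\ge\Theta(K)$.

We will verify strong convexity as follows.

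**Lemma 2.1** *Let $d$ be convex on an open convex set. Suppose that, for almost every $x$ and every $h$,*
$$\liminf_{t\to0}\,t^{-2}\big(d(x+th)+d(x-th)-2d(x)\big)\ge\sigma\|h\|^2.$$
*Then $d$ is $\sigma$-strongly convex.*

**Proof**
On a line, the second distributional derivative of $d$ is a positive measure. Its absolutely continuous part has the above limit as density. By Fubini's theorem, $d$ is $\sigma$-strongly convex on almost every line of direction $h$. Continuity gives the other lines. ■

## 3 Euclidean Jordan algebras

Throughout, $\mathcal J$ is a Euclidean Jordan algebra of rank $r\ge2$, with unit $e$ and scalar product $\langle x,y\rangle=\operatorname{tr}(xy)$; see [FK94]. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. We put $\ell_r:=\ln\ln(16r)$.

We write $\lambda(x)$ for the eigenvalues of $x$ and $s(x)$ for their absolute values, both in nonincreasing order. The same notation applies to vectors of $\mathbb R^r$. The relation $v\prec_wu$ means that $\sum_{i\le k}s_i(v)\le\sum_{i\le k}s_i(u)$ for all $k$. Equivalently, $v$ is a convex combination of signed permutations of $u$.

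A *spectral set* is a set $\lambda^{-1}(Q)$, where $Q$ is invariant under permutations. A *spectral norm* has the form $\|x\|=\gamma(\lambda(x))$, where $\gamma$ is a norm invariant under permutations. If $\gamma$ is also invariant under sign changes, it is a *symmetric gauge*, and it is then monotone for $\prec_w$.

Given a Jordan frame $\{c_1,\dots,c_r\}$, every $h$ has an orthogonal Peirce decomposition $h=\sum_i\delta_ic_i+\sum_{i<l}h_{il}$. Multiplication by $\sum_i\alpha_ic_i$ multiplies $h_{il}$ by $(\alpha_i+\alpha_l)/2$.

**Theorem 3.1**

1. *We have $\langle x,y\rangle\le\sum_i\lambda_i(x)\lambda_i(y)$.*
2. *If $f$ is symmetric and convex, then $f\circ\lambda$ is convex. The dual of the norm $\gamma\circ\lambda$ is $\gamma_*\circ\lambda$.*
3. *Let $x=\sum_i\lambda_ic_i$ have distinct eigenvalues, and let $f$ be symmetric and of class $C^2$ near $\lambda$. Then*
$$(f\circ\lambda)''(x)[h,h]=f''(\lambda)[\delta,\delta]+\sum_{i<l}\frac{f_i'(\lambda)-f_l'(\lambda)}{\lambda_i-\lambda_l}\operatorname{tr}(h_{il}^2).$$

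See [Bae07], and also [Bae06, Theorems 3.6–3.9]. ■

We call $x$ *generic* if $s_1(x)>\dots>s_r(x)>0$. Almost every element is generic, because $\prod_i\lambda_i\prod_{i<l}(\lambda_i^2-\lambda_l^2)^2$ is a nonzero polynomial in $x$.

For $u\in\mathbb R^r$, let $\Pi(u)$ be the convex hull of the permutations of $u$. We define the *orbitopes*
$$P(u):=\{x:\lambda(x)\prec_wu\},\qquad O(u):=\{x:\lambda(x)\in\Pi(u)\}.$$
Their support functions are $\sum_is_i(u)s_i(y)$ and $\sum_i\lambda_i(u)\lambda_i(y)$. The set used in [Bae06] is $O(1,0,\dots,0)$.

## 4 A formula for the prox constant

Unless we say otherwise, $\gamma$ is a symmetric gauge and $\|x\|=\gamma(\lambda(x))$. Products and square roots of vectors are taken componentwise.

A positive vector $b$ is *admissible* if $\sum_ib_ih_i^2\ge\gamma(h)^2$ for all $h$. By duality, this means that $\sum_iy_i^2/b_i\le\gamma_*(y)^2$ for all $y$. Put
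$$\nu(v)^2:=\inf\Big\{\sum_ib_iv_i^2:\ b\text{ admissible}\Big\}.$$
The vectors $1/b$ form a convex set, and $(v,a)\mapsto v^2/a$ is convex. Hence $\nu$ is a symmetric gauge. Its definition gives
$$\sum_t\nu(v^t)^2\le\nu(v)^2\quad\text{whenever}\quad\sum_t(v_i^t)^2\le v_i^2\ \text{ for all }i.\tag{2}$$

Let $L:=\lfloor\log_2r\rfloor$. We call $0,\dots,L$ the *sites*, and we denote the basis of $\mathbb R^{L+1}$ by $e_0,\dots,e_L$. Let $p_j\in\mathbb R^r$ equal $2^{-j}$ on the first $2^j$ coordinates and $0$ elsewhere. For $z\in\mathbb R^{L+1}$, put
$$Uz:=\sum_jz_jp_j,\qquad[z]:=\nu(Uz).$$

A *step* $\theta\in[0,1]^{L+1}$ moves the fraction $\theta_j$ of the mass at site $j$ to the next site:
$$(T_\theta z)_j:=(1-\theta_j)z_j+\theta_{j-1}z_{j-1}.$$
The second term is absent for $j=0$, and the mass leaving site $L$ disappears. In terms of $Uz$, the moving mass spreads over twice as many coordinates. The step earns the reward $[\sqrt\theta\,z]^2$. The best total reward is
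$$V_0(z)^2:=\sup\Big\{\sum_t\big[\sqrt{\theta^t}\,z^t\big]^2:\ z^0=z,\ z^{t+1}=T_{\theta^t}z^t\Big\},$$
where the supremum is over finite sequences of steps.

Finally, for $u$ in $\mathbb R^r$ or in $\mathcal J$, put $\kappa_{-1}:=0$ and
$$\kappa_j(u):=\sum_{i\le2^j}s_i(u),\qquad m_j(u):=\kappa_j(u)-\kappa_{j-1}(u),\qquad N(u):=V_0(m(u)).$$

Our main results are the following three theorems.

**Theorem 4.1 (Orbitopes)** *For every symmetric gauge $\gamma$ and every $u\in\mathbb R^r$,*
$$cN(u)^2\le\Theta(P(u))\le CN(u)^2.$$

Proposition 7.1 gives the corresponding formula for $O(u)$ and an arbitrary spectral norm.

**Theorem 4.2 (One function for all spectra)** *For every symmetric gauge $\gamma$, there is a function $d$ of the eigenvalues, 1-strongly convex on the whole of $\mathcal J$, such that*
$$0\le d(x)\le C\ell_rN(x)^2\qquad\text{for all }x\in\mathcal J.$$

**Theorem 4.3 (The price of universality)**

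1. *For every spectral norm, there is a 1-strongly convex function $d$ on $\mathcal J$ with the following property. For every nonempty compact convex spectral set $K$, some affine function $a$ satisfies $\operatorname{osc}_K(d-a)\le C\ell_r\Theta(K)$.*
2. *Let $\gamma(h)=\sum_ii^{-1/4}s_i(h)$. If a 1-strongly convex function has this property for all the sets $P(u)$, with a factor $A$ in place of $C\ell_r$, then $A\ge c\ell_r$.*

Theorem 4.2 also has a meaning for smooth minimization. If the gradient is $M$-Lipschitz, the error of the fast gradient method after $k$ steps is at most $4Md(x^*)/((k+1)(k+2))$, where $x^*$ is a solution [Nes05, Theorem 2]. Our function satisfies $d(x^*)\le C\ell_r\Theta(P(\lambda(x^*)))$, although it is built without knowing the spectrum of $x^*$.

The rest of this section collects properties of the control problem. Put $w_j:=[e_j]^2$. Then
$$w_j=2^{-j}\beta_j,\qquad\beta_j:=\max\{\gamma(h)^2:\ \|h\|_2\le1,\ |\operatorname{supp}h|\le2^j\}.\tag{3}$$
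Indeed, an admissible vector stays admissible when its first $2^j$ entries are averaged, so their average is at least $\beta_j$. Conversely, any constant larger than $\beta_j$ on these entries can be completed into an admissible vector.

For nonnegative $z,z'$, we write $z\preceq z'$ if $z_0+\dots+z_j\le z'_0+\dots+z'_j$ for all $j$. The sum of the first $k$ entries of $Uz$ is $\sum_jz_j\min\{1,k2^{-j}\}$. Hence $z\preceq z'$ implies $Uz\prec_wUz'$ and $[z]\le[z']$.

Let $(\mathsf Rz)_j:=z_{j-1}$ and $(\mathsf Sz)_j:=z_{j+1}$, where missing entries are zero. If $\eta$ vanishes on the last $t$ sites, then $U\mathsf R^t\eta$ consists of $2^t$ disjoint copies of $2^{-t}U\eta$. In this case (2) gives
$$[\eta]^2\le2^t[\mathsf R^t\eta]^2.\tag{4}$$

**Definition 4.1** A norm $V$ on $\mathbb R^{L+1}$ is *dissipative* if $V(z)^2\ge V(T_\theta z)^2+[\sqrt\theta z]^2$ for all $z\ge0$ and all steps $\theta$.

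**Lemma 4.1** *Let $V$ be dissipative, and let $g$ be a subgradient of $V$ at a point $z>0$. Put $\pi_j:=g_j-g_{j+1}$, with $g_{L+1}:=0$. Then $\pi>0$, and*
$$2V(z)\sum_j\pi_j\frac{\eta_j^2}{z_j}\ge[\eta]^2\qquad\text{for all }\eta\ge0.\tag{5}$$
*Moreover, $V$ is nondecreasing for $\preceq$.*

**Proof**
The vector $2V(z)g$ is a subgradient of $V^2$. Therefore
$$[\sqrt\theta z]^2\le V(z)^2-V(T_\theta z)^2\le2V(z)\sum_j\pi_j\theta_jz_j.$$
Taking $\theta_j=\tau\eta_j^2/z_j^2$ with $\tau>0$ small gives (5), and hence $\pi>0$. By summation by parts, $\langle g,z'-z\rangle\ge0$ whenever $z\preceq z'$. This proves monotonicity for $z>0$, and continuity gives it for $z\ge0$. ■

**Lemma 4.2** *The function $V_0$ is a dissipative norm, and $V_0(e_j)^2=\sum_{l\ge j}w_l$. Given $u$, write $s=s(u)$ and $s_{2^{L+1}}:=0$, and put $\tilde m_j:=2^j(s_{2^j}-s_{2^{j+1}})$. Then $0\le U\tilde m\le s$ and $N(u)\le14V_0(\tilde m)$.*

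**Proof**
Consider a trajectory starting at $z\ge0$. The total mass that leaves site $j$ is at most $z_0+\dots+z_j$. For every set $J$ of sites, the triangle and Cauchy–Schwarz inequalities give
$$\sum_t\big[\mathbf 1_J\sqrt{\theta^t}z^t\big]^2\le\|z\|_1\sum_t\sum_{j\in J}w_j\theta_j^tz_j^t\le\|z\|_1\sum_{j\in J}w_j(z_0+\dots+z_j).\tag{6}$$
Thus $V_0(e_j)^2\le\sum_{l\ge j}w_l$, and the steps $\theta=(1,\dots,1)$ give equality. As $V_0$ is a supremum of seminorms and $V_0\ge[\,\cdot\,]$, it is a norm. It is dissipative by its definition.

We next show that, for $z\ge0$ and $t\le L$,
$$V_0(\mathsf S^tz)\le2^{1+t/2}V_0(z).\tag{7}$$
Take a trajectory from $\mathsf S^tz$. Its restriction to the sites $j\le L-t$, shifted by $\mathsf R^t$, is a trajectory from $\mathsf R^t\mathsf S^tz\preceq z$. By (4), this part earns at most $2^tV_0(z)^2$. By (4) again, $w_{L-i}\le2^iw_L$. So by (6), the last $t$ sites earn at most
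$$2^tw_L\|z\|_1^2=2^tV_0(\|z\|_1e_L)^2\le2^tV_0(z)^2.$$
Minkowski's inequality gives (7).

For $2^{j-1}<i\le2^j$ we have $(U\tilde m)_i=s_{2^j}\le s_i$. Put $\zeta_j:=2^js_{2^j}$, so that $\zeta=\sum_t2^{-t}\mathsf S^t\tilde m$. Since $m_0=\zeta_0$ and $m_j\le\zeta_{j-1}$ for $j\ge1$, we have $m\preceq2\zeta$. Hence $N(u)\le4\sum_t2^{-t/2}V_0(\tilde m)\le14V_0(\tilde m)$. ■

## 5 A lower bound on the prox constant

We show that any strongly convex function, after a suitable averaging, decreases along each step by a fixed fraction of the reward.

**Proposition 5.1** *For every $u$, we have $N(u)^2\le C\,\Theta(P(u))$.*

**Proof**
Assume $u\neq0$. Take a 1-strongly convex function on $P(u)$ with oscillation $D$, and restrict it to the span of a Jordan frame. This gives a function on $Q:=\{v:v\prec_wu\}$. We mollify it, average it over the signed permutations, and rescale it slightly. The result $f$ is smooth and 1-strongly convex near $Q$, is invariant under signed permutations, and satisfies $\operatorname{osc}_Qf\le2D$.

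Put $\sigma_i(v):=1/(f''(v)^{-1})_{ii}$. By the Cauchy–Schwarz inequality, $f''(v)[h,h]\ge\sigma_i(v)h_i^2$ for each $i$. Strong convexity gives $f''(v)^{-1}[y,y]\le\gamma_*(y)^2$. Averaging over the signs of $y$ shows that $\sigma(v)$ is admissible.

Let $\xi_1,\dots,\xi_r$ be independent. Each of them equals $0$ with probability $1/2$, and is otherwise uniform on $[0,1]$. Put $F(v):=\mathbb Ef(\xi v)$. This function is smooth and convex, has the symmetries of $f$, and satisfies $\operatorname{osc}_QF\le2D$.

*Step 1: gaps in the gradient of $F$.* Let $z\ge0$ be such that $v:=Uz\in Q$. On each block $\Delta_j:=\{i:2^{j-1}<i\le2^j\}$, the vector $v$ is constant. So is $F'(v)$, and we call its value $F_j$. We put $F_{L+1}:=0$.

Let $j<L$ and $i\in\Delta_j$, so that $2i\in\Delta_{j+1}$. Obtain $v(t)$ from $v$ by moving the amount $t$ from coordinate $i$ to coordinate $2i$, and put $\psi(t):=F(v(t))$. The two coordinates meet at $t^*=2^{-j-1}z_j$, where $\psi'$ vanishes by symmetry. Hence $F_j-F_{j+1}=\int_0^{t^*}\psi''$.

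For $0\le t\le t^*$ we have $v_i(t)=\vartheta v_i$ with $\vartheta\in[1/2,1]$. On the event $\xi_{2i}=0$, the vectors $\xi v(t)$ and $\xi v$ differ only in coordinate $i$. Moreover, every function $\varphi\ge0$ satisfies
$$\int_0^1\tau^2\varphi(\vartheta\tau)\,d\tau\ge\int_0^{1/2}\tau^2\varphi(\tau)\,d\tau.$$
With $\chi_i:=\xi_i\mathbf 1_{\xi_i\le1/2}\mathbf 1_{\xi_{2i}=0}$, we obtain
$$\psi''(t)\ge\mathbb E\big[\xi_i^2\,\sigma_i(\xi v(t))\,\mathbf 1_{\xi_{2i}=0}\big]\ge\mathbb E\big[\chi_i^2\,\sigma_i(\xi v)\big].$$

For $j=L$, we only decrease coordinate $i$, and we omit the indicator of $\xi_{2i}=0$. Then $\psi'(t^*)\le\psi'(2t^*)=0$, so $F_L\ge\int_0^{t^*}\psi''$, and the same bound on $\psi''$ holds.

Put $b_j:=\max_{i\in\Delta_j}\mathbb E[\chi_i^2\sigma_i(\xi v)]$. In all cases,
$$F_j-F_{j+1}\ge2^{-j-1}b_jz_j.\tag{8}$$

*Step 2: the numbers $b_j$ dominate the reward.* Given $\eta\ge0$, let $h^t$ equal $2^{-j-t}\eta_{j+t}$ on $\Delta_j$ for $j\le L-t$, and $0$ elsewhere. Then $U\eta=\sum_th^t$. For $t\ge1$, the vector $h^0$ dominates $2^{t-1}$ disjoint copies of $h^t$. So (2) gives $[\eta]\le5\nu(h^0)$.

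Since $\sigma(\xi v)$ is admissible and $\mathbb E\chi_i\ge1/32$, Jensen's inequality yields
$$\sum_j2^{-j}b_j\eta_j^2\ge\mathbb E\,\nu(\chi h^0)^2\ge\frac{\nu(h^0)^2}{32^2}\ge\frac{[\eta]^2}{160^2}.\tag{9}$$

*Step 3: integration.* Put $G(z):=F(Uz)$ and $\partial_{L+1}G:=0$. The derivative $\partial_jG$ is the mean of the first $2^j$ entries of $F'(v)$, so it is at least $F_j$ by (8). For $j<L$ we have $\partial_{j+1}G=(\partial_jG+F_{j+1})/2$. Hence, for all $j$,
$$\partial_jG-\partial_{j+1}G\ge\tfrac12(F_j-F_{j+1})\ge2^{-j-2}b_jz_j.$$

Along the segment $z(\tau):=(1-\tau)z+\tau T_\theta z$, we have $z(\tau)\ge(1-\tau)z$ and $Uz(\tau)\in Q$. The last inequality and (9), applied at $z(\tau)$, give
$$-\frac{d}{d\tau}G(z(\tau))=\sum_j(\partial_jG-\partial_{j+1}G)\,\theta_jz_j\ge c(1-\tau)[\sqrt\theta z]^2.$$
We integrate in $\tau$ and sum along a trajectory starting at $\tilde m$. This gives $V_0(\tilde m)^2\le CD$, and Lemma 4.2 concludes the proof. ■

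## 6 Construction of optimal prox-functions

Let $x$ be generic, and number its Jordan frame so that $x=\sum_i\pm s_ic_i$, where $s=s(x)$. For a direction $h$, put
$$\rho_i(h):=\delta_i^2+\sum_{l>i}\operatorname{tr}(h_{il}^2),\qquad\eta_j(h):=\Big(2^j\sum_{i\in B_j}\rho_i(h)\Big)^{1/2},$$
where $B_j:=\{i\le r:2^j\le i<2^{j+1}\}$. Note that
$$2^js_i\le2m_j(x)\qquad\text{for }i\in B_j.\tag{10}$$

**Lemma 6.1** *We have $\|h\|\le4[\eta(h)]$.*

**Proof**
Write $\eta=\eta(h)$. As $U\eta$ is nonincreasing, the infimum defining $[\eta]$ can be restricted to nondecreasing admissible vectors $b$. Fix such a vector, and put $\alpha_i:=1/b_{\lceil i/4\rceil}$. For $i\in B_j$, the mean of $b_1,\dots,b_{2^j}$ is at least $1/(2\alpha_i)$. Therefore
$$\sum_ib_i(U\eta)_i^2\ge\sum_j4^{-j}\eta_j^2\sum_{i\le2^j}b_i\ge\frac12\sum_i\frac{\rho_i(h)}{\alpha_i}.$$
For every $y\in\mathcal J$, the Peirce decomposition and Theorem 3.1 give
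$$\sum_i\alpha_i\rho_i(y)\le2\Big\langle\sum_i\alpha_ic_i,\,y^2\Big\rangle\le2\sum_i\alpha_is_i(y)^2\le8\sum_k\frac{s_k(y)^2}{b_k}\le8\|y\|_*^2.$$
Since $\langle h,y\rangle\le\sum_i\sqrt{\rho_i(h)\rho_i(y)}$, the Cauchy–Schwarz inequality yields $\|h\|^2\le16\sum_ib_i(U\eta)_i^2$. ■

**Lemma 6.2** *Let $\phi_1,\dots,\phi_r$ be convex $C^1$ functions on $[0,\infty)$, whose derivatives are concave and satisfy $\phi_1'\ge\dots\ge\phi_r'\ge0$. Then $\Phi(x):=\sum_i\phi_i(s_i(x))$ is convex. If $x$ is generic and each $\phi_i$ is $C^2$ near $s_i$, then*
$$\Phi''(x)[h,h]\ge\frac12\sum_i\phi_i''(s_i)\rho_i(h).$$

**Proof**
On the cone of nonnegative nonincreasing vectors, $\sum_i\phi_i(s_i)$ is convex. Its gradient is nonnegative and nonincreasing, so it is monotone for $\prec_w$. As the sums $\sum_{i\le k}s_i(x)$ are convex in $x$, the function $\Phi$ is convex.

We apply the Hessian formula of Theorem 3.1. Its diagonal part is $\sum_i\phi_i''(s_i)\delta_i^2$. For $i<l$, the coefficient of $\operatorname{tr}(h_{il}^2)$ is
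$$\frac{\phi_i'(s_i)-\phi_l'(s_l)}{s_i-s_l}\ge\frac{\phi_i'(s_i)-\phi_i'(s_l)}{s_i-s_l}\ge\phi_i''(s_i)$$
when the two eigenvalues have the same sign. Otherwise it is
$$\frac{\phi_i'(s_i)+\phi_l'(s_l)}{s_i+s_l}\ge\frac{\phi_i'(s_i)}{2s_i}\ge\frac12\phi_i''(s_i).$$
In both cases, the last inequality follows from the concavity of $\phi_i'$. ■

We now feed curved versions of the sums $\kappa_j$ into a dissipative norm $V$. Inequality (5) will convert their curvature into strong convexity. The construction uses the following data:

- a partition of the sites into consecutive nonempty intervals $I_1,\dots,I_n$;
- a partition of the sites into consecutive, possibly empty, intervals $G_1,\dots,G_n$, such that $j\le l$ whenever $j\in I_a$ and $l\in G_a$;
- positive numbers $\omega_1,\dots,\omega_n$ and $\Lambda$.

Let $A_a:=\bigcup_{l\in G_a}B_l$. When $G_a\neq\emptyset$, put
$$\epsilon_a:=\frac{\omega_a}{\sum_{l\in G_a}2^l},\qquad\varphi_a(t):=\int_0^t\min\Big\{1,\frac{\ln(1+\tau/\epsilon_a)}{\Lambda|I_a|}\Big\}\,d\tau.$$
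Define
$$E_a(x):=\sum_{i\in A_1\cup\dots\cup A_{a-1}}s_i(x)+\sum_{i\in A_a}\varphi_a(s_i(x)),\qquad\mu_a(x):=\omega_a+\sum_{l\in G_a}m_l(x).$$
With $E_0:=0$, we have $E_0\le E_1\le\dots\le E_n$. For $j\in I_a$, put
$$z_j(x):=\frac{\mu_a(x)}{|I_a|}+\mathbf 1_{j=\min I_a}\big(E_a(x)-E_{a-1}(x)\big)>0.$$
Our function is $\Psi(x):=V(z(x))$.

**Proposition 6.1** *The function $\Psi$ is convex on $\mathcal J$. Let $\Omega$ be an open convex set on which $\Psi\le\bar\Psi$ and*
$$\ln(1+s_i(x)/\epsilon_a)<\Lambda|I_a|\qquad\text{for all }a\text{ and all }i\in A_a.\tag{11}$$
*Then $\Psi$ is $1/(128\Lambda\bar\Psi)$-strongly convex on $\Omega$.*

**Proof**
Let $y_j:=z_0+\dots+z_j$. For $j\in I_a$, the difference $y_j-E_a$ is a constant plus a convex combination of two functions $\kappa_l$, so it is convex. The function $E_a$ is convex by Lemma 6.2. Since $V$ is convex and nondecreasing for $\preceq$, the function $\Psi$ is convex.

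Fix a generic $x\in\Omega$ and a direction $h$. Put $\eta:=\eta(h)$ and $H_a:=\sum_{l\in G_a}\eta_l$. Lemma 6.2, inequality (10) and the Cauchy–Schwarz inequality give
$$E_a''(x)[h,h]\ge\frac1{2\Lambda|I_a|}\sum_{l\in G_a}\frac{\eta_l^2}{2m_l(x)+2^l\epsilon_a}\ge\frac{H_a^2}{4\Lambda|I_a|\mu_a(x)}.$$
For $j\in I_a$, put $\eta_j':=H_a/|I_a|$. The right-hand side is at least $\eta_j'^2/(4\Lambda z_j(x))$ for each $j\in I_a$. The vector $\eta'$ is obtained from $\eta$ by moving mass to earlier sites, so $\eta\preceq\eta'$.

Take $\pi$ from Lemma 4.1 at the point $z(x)$. For every $x'$,
$$\Psi(x')-\Psi(x)\ge\sum_j\pi_j\big(y_j(x')-y_j(x)\big).$$
By (5) and Lemma 6.1, the lower limit in Lemma 2.1 is therefore at least
$$\frac1{4\Lambda}\sum_j\pi_j\frac{\eta_j'^2}{z_j(x)}\ge\frac{[\eta']^2}{8\Lambda\bar\Psi}\ge\frac{[\eta]^2}{8\Lambda\bar\Psi}\ge\frac{\|h\|^2}{128\Lambda\bar\Psi}.$$
■

**Proof of Theorem 4.1**
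The lower bound is Proposition 5.1. For the upper bound, we take $V=V_0$ and adapt the intervals to $u\ne0$, so that $\Lambda$ is an absolute constant.

Split the sites into maximal runs on which $\lfloor\log_2\kappa_j(u)\rfloor$ is constant. Cut each run into intervals of lengths $1,2,4,\dots$, the last one possibly shorter. This gives $I_1=\{0\},I_2,\dots,I_n$, with $|I_{a+1}|\le2|I_a|$. With $I_{n+1}:=\emptyset$, put
$$G_1:=I_1\cup I_2,\qquad G_a:=I_{a+1}\ \ (a\ge2),\qquad M_a:=\kappa_{\min I_a}(u),\qquad\omega_a:=2^{-|I_a|}M_a.$$

Since $\kappa_{j+1}\le2\kappa_j$, we have $\kappa_l(u)\le4M_a$ for all $l\in I_1\cup\dots\cup I_{a+1}$. On a run where $\lfloor\log_2\kappa_j(u)\rfloor=q$, the numbers $\omega_a$ add up to at most $3\cdot2^q$. Hence $\omega_1+\dots+\omega_a\le6M_a$.

Let $x\in P(u)$ and $i\in A_a$, and put $g:=\min G_a$. Then $s_i(x)\le2^{-g}\kappa_g(u)\le2^{2-g}M_a$. Also $\sum_{l\in G_a}2^l\le2^{g+|G_a|}$ and $|G_a|\le2|I_a|+1$. Thus $s_i(x)/\epsilon_a\le8^{|I_a|+1}$, and (11) holds with $\Lambda=5$.

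Let $g'$ be the last site of $G_1\cup\dots\cup G_a$. Then
$$E_a(x)\le2\kappa_{g'}(x)\le8M_a,\qquad\mu_1(x)+\dots+\mu_a(x)\le6M_a+\kappa_{g'}(x)\le10M_a.$$
So $y_j(x)\le18\kappa_j(u)$ for $j\in I_a$. In other words $z(x)\preceq18m(u)$, and $\Psi\le\bar\Psi:=18N(u)$ on $P(u)$.

By Proposition 6.1 and continuity, $640\bar\Psi\Psi$ is 1-strongly convex on $P(u)$. Its oscillation is at most $640\bar\Psi^2$. ■

## 7 A universal prox-function

**Proof of Theorem 4.2**
Take $V=V_0$. Let $\omega$ maximize $\sum_j\ln\omega_j$ over the positive vectors with $V(\omega)\le1$. Then $V(\omega)=1$, and the optimality condition reads
$$\sum_j\frac{z_j}{\omega_j}\le(L+1)V(z)\qquad\text{for all }z\ge0.$$

We apply the construction of Section 6 with singletons $I_j=G_j=\{j\}$, indexed by the sites, and with these weights. Thus $\epsilon_j=2^{-j}\omega_j$. Since $0\le E_j\le2\kappa_j$, we have $m(x)+\omega\preceq z(x)\preceq3m(x)+\omega$. Hence
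$$N(x)\le\Psi(x)\le1+3N(x).$$
By (10), every $i\in B_j$ satisfies
$$s_i(x)/\epsilon_j\le2m_j(x)/\omega_j\le2(L+1)N(x).$$
So (11) holds on the open convex set $\Omega:=\{N<25\}$, with
$$\Lambda:=\ln(1+50(L+1))\le C\ell_r.$$
On $\Omega$, the function $\Psi$ is $\sigma$-strongly convex with $\sigma:=1/(128\cdot76\,\Lambda)$.

Now define the convex function
$$d_0(x):=\sup_{t>0}\,t^2\big(\Psi(x/t)-2\big).$$
The expression under the supremum lies between $tN(x)-2t^2$ and $3tN(x)-t^2$. Hence $N(x)^2/8\le d_0(x)\le9N(x)^2/4$.

For $x\ne0$, the supremum is attained at some $t$ with $3tN(x)\ge N(x)^2/8$, so that $x/t\in\Omega$. The corresponding function $t^2(\Psi(\cdot/t)-2)$ lies below $d_0$, touches it at $x$, and is $\sigma$-strongly convex near $x$. By Lemma 2.1, $d:=d_0/\sigma$ has the required properties. ■

We next remove the invariance under sign changes. Let $\gamma$ be any norm invariant under permutations, and let $n:=\lfloor r/2\rfloor$. For $v\in\mathbb R^n$, put $\iota(v):=(v,-v)$, followed by a zero if $r$ is odd. Then
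$$\hat\gamma(h):=\gamma\big(\iota(s_1(h),\dots,s_n(h))\big)$$
is a symmetric gauge on $\mathbb R^r$. Let $\hat N$ be the function $N$ associated with $\hat\gamma$. We write $\bar x:=\operatorname{tr}(x)/r$ and $x^\circ:=x-\bar xe$, also for vectors.

**Proposition 7.1** *For every spectral norm $\gamma\circ\lambda$ and every $u$, we have $\Theta(O(u))\asymp\hat N(u^\circ)^2$.*

**Proof**
Suppose that the entries of $h$ add up to zero. Then any $k$ of them add up to at most $\sum_{i\le\min\{k,r-k\}}s_i(h)$. So $h$ is majorized by $\iota(s_1(h),\dots,s_n(h))$, and $\gamma(h)\le\hat\gamma(h)$. The set $O(u)-\bar ue$ lies in $P(u^\circ)$ and consists of elements of trace zero. The upper bound thus follows from Theorem 4.1.

For the lower bound, take $u$ nonincreasing, and put $u_i':=u_i-u_{r+1-i}$ for $i\le n$. With $\tau:=u_{n+1}$, we have $u'_i=|u_i-\tau|+|u_{r+1-i}-\tau|$. For $k\le n$, it follows that
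$$\sum_{i\le k}s_i(u^\circ)\le\sum_{i\le k}s_i(u-\tau\mathbf 1)+k|\bar u-\tau|\le2\sum_{i\le k}s_i(u-\tau\mathbf 1)\le2\sum_{i\le k}u_i'.\tag{12}$$

A 1-strongly convex function on $O(u)$ with oscillation $D$ restricts to a function $f$ on $\Pi:=\Pi(u)$. The function
$$f_1(v):=2\inf\{f(v')+f(v''):\ v',v''\in\Pi,\ v'-v''=v\}$$
is 1-strongly convex on $\Pi-\Pi$, with oscillation at most $4D$. This set is convex, is invariant under permutations, and contains $\iota(u')$. So it contains $\iota(v)$ for every $v\prec_wu'$.

Split the coordinates into three groups of size at most $n$. For $v\prec_wu^\circ$, let $v^1,v^2,v^3\in\mathbb R^n$ be the corresponding parts, padded with zeros. By (12), $v^k\prec_w2u'$. The function $12\sum_kf_1(\iota(v^k)/2)$ is then 1-strongly convex for $\hat\gamma$, with oscillation at most $144D$. Proposition 5.1, applied to the algebra $\mathbb R^r$, gives $\hat N(u^\circ)^2\le CD$. ■

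**Proof of Theorem 4.3**
1. Let $\hat d$ be the function of Theorem 4.2 for $\hat\gamma$, and put
$$d(x):=2\hat d(x^\circ)+\bar x^2\|e\|^2.$$
This function is 1-strongly convex, because $\|h\|^2\le2\hat\gamma(\lambda(h^\circ))^2+2\bar h^2\|e\|^2$.

If $x\in K$, then $K$ contains $O(\lambda(x))$, and in particular $\bar xe$. By Proposition 7.1, $0\le\hat d(x^\circ)\le C\ell_r\Theta(K)$. Let $\tau$ be the midpoint of the range of $\bar x$ on $K$. Strong convexity along the segment $K\cap\mathbb Re$ shows that $(\bar x-\tau)^2\|e\|^2\le2\Theta(K)$. Finally, $d$ differs from $2\hat d(x^\circ)+(\bar x-\tau)^2\|e\|^2$ by an affine function.

2. For this gauge, $\beta_j=\sum_{i\le2^j}i^{-1/2}\le2^{1+j/2}$. By (3) and Lemma 4.2, $V_0(e_j)\le3\cdot2^{-j/4}$. Hence
$$N(u)\le3\sum_j2^{-j/4}m_j(u)\le3\gamma(u).$$
By Theorem 4.1, every set $P(u)$ contained in the unit ball $K$ satisfies $\Theta(P(u))\le C$.

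Suppose that $d$ has the stated property with the factor $A$. Put
$$d_1(x):=\tfrac12\big(d(x)+d(-x)\big)-d(0).$$
This function is 1-strongly convex, and it does not change when an affine function is added to $d$. As $P(\lambda(x))$ contains $x$, $-x$ and $0$, we get $0\le d_1\le CA$ on $K$.

We now use the classical embedding of $\ell_1$ in a Lorentz space. Fix a Jordan frame, and put $x_j:=\frac34\,2^{-3j/4}\sum_{i\in\Delta_j}c_i$ for $0\le j\le L$. Then $\|x_j\|\le1$. Since $\gamma(h)\ge\sum_ii^{-1/4}|h_i|$, we also have
$$\Big\|\sum_j\alpha_jx_j\Big\|\ge\frac38\sum_j|\alpha_j|.$$

Let $q:=\lfloor\log_2(L+1)\rfloor$, and start from the average of $2^q$ of the points $x_j$. It is the midpoint of the averages over two halves, and these are at distance at least $3/4$. At one of them, $d_1$ is larger by at least $\frac18\cdot\frac9{16}$. Repeating this $q$ times gives $9q/128\le CA$. Hence $A\ge c\ell_r$. ■

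## 8 Explicit formulas and the sum of norms problem

In this section, $\gamma$ is again a symmetric gauge. The first corollary says what replaces $\ln r$ when one smooths the sum of the $k$ largest absolute eigenvalues.

**Corollary 8.1** *Let $1\le k\le r$, and let $\mathbf 1_k$ have $k$ entries equal to one and the others zero. With $\beta_j$ as in (3),*
$$\Theta(P(\mathbf 1_k))\asymp k^2\sum_{j=\lfloor\log_2k\rfloor}^{L}2^{-j}\beta_j.$$
*For $k=1$, this order is attained by the weighted entropy $128\sum_i\phi_i(s_i(x))$, where*
$$\phi_i(0)=0,\qquad\phi_i'(t)=w_j\ln(1+4^jt)+\ln4\sum_{l>j}w_l\qquad(i\in B_j).$$

**Proof**
With $q:=\lfloor\log_2k\rfloor$, we have $\tilde m=2^qe_q\preceq m(\mathbf 1_k)$. The formula follows from Lemma 4.2 and Theorem 4.1.

Since $w_j\ge w_{j+1}$, the functions $\phi_i$ satisfy the assumptions of Lemma 6.2. On $P(\mathbf 1_1)$ we have $\sum_j(2m_j+2^{-j})\le4$. So at generic points,
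$$\Phi''(x)[h,h]\ge\frac12\sum_j\frac{w_j\eta_j^2}{2m_j+2^{-j}}\ge\frac18\Big(\sum_j\sqrt{w_j}\,\eta_j\Big)^2\ge\frac{[\eta]^2}8\ge\frac{\|h\|^2}{128}.$$
Moreover, $0\le\Phi\le\phi_1'(1)\le\ln4\sum_jw_j$. ■

For a general spectrum, the control problem can be replaced by a small convex program, at a modest loss. Let $a$ range over the integers with $1\le2^a\le L+1$. Put $J_a:=\{2^a-1,\dots,2^{a+1}-2\}$, and let $n_a(k)$ be the number of elements of $J_a$ that are at least $k$. For $z\ge0$, define
$$V_1(z):=\min\sum_a2^{a/2}\big[\mathsf R^{2^a-1}X^a\big],\qquad X_o^a:=M_o+2^{-a}\sum_{j\ge o}n_a(j-o)\,q_{oj}.$$
The minimum is over the nonnegative numbers $M_o$ and $q_{oj}$, $0\le o\le j\le L$, such that $\sum_jq_{oj}\le M_o$ and $\sum_oq_{oj}=z_j$. One can think of $q_{oj}$ as the mass at site $j$ that started from site $o$.

**Proposition 8.1** *The function $V_1$ extends to a dissipative norm. For $z\ge0$,*
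$$\sum_{t=0}^L[\mathsf R^tz]^2\le V_0(z)^2\le V_1(z)^2\le C\ell_r\sum_{t=0}^L[\mathsf R^tz]^2.$$

**Proof**
The function $V_1$ is convex, homogeneous, nondecreasing in each coordinate, and positive away from $0$. So $z\mapsto V_1(|z|)$ is a norm.

Take an optimal pair $(M,q)$ and apply a step $\theta$ to each row of $q$. We obtain a feasible pair for $T_\theta z$, with vectors $Y^a\ge M$ in place of $X^a$, and
$$X_o^a-Y_o^a\ge2^{-a}\sum_{j-o\in J_a}\theta_jq_{oj}.$$
Put $\eta_o^a:=\sum_{j-o\in J_a}\sqrt{\theta_j}\,q_{oj}$. By the Cauchy–Schwarz inequality, $2^a(X_o^a)^2\ge2^a(Y_o^a)^2+(\eta_o^a)^2$. The matrix $U\mathsf R^{2^a-1}$ is nonnegative, so Minkowski's inequality and (2) give
$$2^a[\mathsf R^{2^a-1}X^a]^2\ge2^a[\mathsf R^{2^a-1}Y^a]^2+[\mathsf R^{2^a-1}\eta^a]^2.$$
Take square roots, sum over $a$, and apply Minkowski's inequality again. Since $\sqrt\theta z\preceq\sum_a\mathsf R^{2^a-1}\eta^a$, this proves that $V_1$ is dissipative. Telescoping along a trajectory then gives $V_0\le V_1$.

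The first inequality of the statement comes from the steps $\theta=(1,\dots,1)$. For the last one, the choice $q_{oo}=M_o=z_o$ gives $V_1(z)\le2\sum_a2^{a/2}[\mathsf R^{2^a-1}z]$. This sum has at most $C\ell_r$ terms, and $[\mathsf R^tz]$ is nonincreasing in $t$. We conclude by the Cauchy–Schwarz inequality. ■

The proof of Theorem 4.2 uses only the dissipativity of $V$. With $V_1$ in place of $V_0$, it yields a universal prox-function that loses at most a factor $C\ell_r^2$. The control problem is then replaced by a convex program in $\mathcal O(\ln^2r)$ variables, whose objective is expressed through $\nu$.

For the trace norm, the formula has a closed form for every spectrum.

**Corollary 8.2** *If $\gamma$ is the $\ell_1$ norm, then*
$$\Theta(P(u))\asymp\Big(\sum_is_i(u)\sqrt{1+\ln(r/i)}\Big)^2.$$

**Proof**
Here $\nu=\gamma$, so $[z]=\sum_jz_j$ for $z\ge0$. Put $n_j:=L+1-j$. Lemma 4.2 gives $V_0(z)\le\sum_jz_j\sqrt{n_j}$.

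Conversely, repeat $L+1$ times the step $\theta_j=n_j/(2L+2)$. Each step multiplies $\sum_jn_jz_j$ by $1-1/(2L+2)$. So the trajectory starting at $e_o$ satisfies
$$\sum_j\sqrt{n_j}\,z_j^t\ge n_o^{-1/2}\sum_jn_jz_j^t\ge\tfrac12\sqrt{n_o}$$
throughout. By linearity, $V_0(z)^2\ge\frac18\big(\sum_jz_j\sqrt{n_j}\big)^2$ for all $z\ge0$. Finally, $\sum_jm_j(u)\sqrt{n_j}\asymp\sum_is_i(u)\sqrt{1+\ln(r/i)}$, and Theorem 4.1 applies. ■

As an application, let $u_1\ge\dots\ge u_p\ge0$, and let $f_{(i)}(v)$ be the $i$-th largest of the $p$ numbers $\|A_jv-b_j\|_2$. Consider the minimization of $\sum_iu_if_{(i)}(v)$ over a Euclidean ball of radius $R$.

As in [Bae06], we work in a product of $p$ spin algebras. The element $(0,A_jv-b_j)_j$ has the eigenvalues $\pm\|A_jv-b_j\|_2$. The objective is the support function of $P\big(\frac12(u_1,u_1,\dots,u_p,u_p)\big)$ at this element. By (1) and Corollary 8.2, the smoothing scheme reaches the accuracy $\epsilon$ in
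$$\mathcal O\Big(\frac{R\max_j\|A_j\|}{\epsilon}\sum_{i=1}^pu_i\sqrt{1+\ln(p/i)}\Big)$$
iterations. This covers the sum of the norms, their maximum, and every nonincreasing weighting in between.
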